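# A Sharp Computational Threshold for Noisy Tensor Ring Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**—A $K$th-order tensor ring with mode size $d$ and rank $r$ has at most $Kdr^2$ parameters, yet the guarantees for nuclear norm completion require about $r^2d^{\lceil K/2\rceil}$ entries. This paper determines how many entries low-degree estimation needs, including the leading constant. For random orthogonal cores, any order $K\ge3$ and any noise variance $\sigma^2\ge0$, the threshold is
$$N_*=\frac{(K-2)^{K/2-1}}{(K-1)^{K/2}}\,(1+\sigma^2)\,r^2d^{K/2}.$$
From $(1+\epsilon)N_*$ random entries, a polynomial-time estimator of degree $O(\log d)$ attains vanishing relative error whenever $\operatorname{polylog}d\le r\le d^{1/2-\epsilon}$. From $(1-\epsilon)N_*$ entries, no polynomial of degree $r^{c}$ asymptotically improves on the zero estimator. This lower bound holds up to $r=d^{K/4-\epsilon}$, and so includes supercritical rings. The constant is determined by the growth rate of planar constellations, and lies below the spectral threshold of the unfoldings by a factor of about $\sqrt e\,K$.

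**Index Terms**—Tensor completion, tensor ring decomposition, computational threshold, low-degree polynomials, planar maps.

## I. Introduction

Tensor completion asks for the missing entries of a multiway array, given a small and usually noisy sample. The task is feasible only under a structural model. The tensor ring (TR) model [2] writes each entry as the trace of a product of small matrices, so its parameter count grows linearly with the order.

Guarantees for TR completion rest on the fact that each circular unfolding has rank at most $r^2$. Yu et al. [3] summed the nuclear norms of these unfoldings to form the tensor ring nuclear norm (TRNN), and Huang et al. [4] studied exact recovery under incoherence. Qiu, Zhou, Zhao and Xie [1] treated noisy observations and obtained a sample size of order $r^2d^{\lceil K/2\rceil}$, up to logarithms. They noted that this far exceeds the number of parameters, and related the gap to the use of sums of nuclear norms.

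This leaves a basic question. Can an efficient method exploit the ring itself, beyond the rank of its unfoldings, and by how much? At bounded rank, a barrier of order $d^{K/2}$ is expected for noisy completion [5]. That prediction does not identify the dependence on the TR rank, nor whether there is a precise transition.

We answer the question for random rings. Hardness is measured against low-degree polynomials [10], a standard restricted model of efficient estimation. The contributions are as follows.

1. We give a polynomial-time estimator that recovers the tensor at any fixed factor above $N_*$. It sums products of observed entries along planar diagrams of logarithmic size.
2. We prove an unconditional low-degree lower bound at any fixed factor below $N_*$. It holds even without noise, and for subcritical and supercritical rings alike.
3. Together these results give an all-or-nothing transition for subcritical rings of every order. The ring structure saves a factor of order $K$ over unfolding, and low-degree methods can save no more.

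Section II introduces notation and diagrams. Section III states the two bounds and compares them with earlier work. Section IV describes the algorithm, and Section V concludes. The main proofs are in the appendices.

## II. Notations and Preliminaries

### A. Notations

Throughout, $K\ge3$, $\sigma\ge0$ and $\epsilon\in(0,1)$ are fixed, and $d$ is sufficiently large. The constant $C$ depends only on the fixed parameters and may change between occurrences. Put
$$v=1+\sigma^2,\qquad \rho=\frac{(K-1)^K}{(K-2)^{K-2}},\qquad \tau_K=\rho^{-1/2}.$$

An *entry* is a multi-index $e=(i_1,\dots,i_K)\in[d]^K$. A *slice* is a pair $(k,i)\in[K]\times[d]$, and $e$ *uses* the slices $(k,i_k)$. For a set $S$ of entries, $\partial S$ is the set of slices that $S$ uses an odd number of times. Modes are numbered cyclically.

### B. Tensor Preliminaries

**Definition 1 (TR decomposition [2]).** Given a matrix $G_k(i)\in\mathbb R^{r\times r}$ for each slice, the associated tensor ring is
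$$T_e=\operatorname{Tr}\big(G_1(i_1)\cdots G_K(i_K)\big).$$
It is *subcritical* if $r^2<d$ and *supercritical* if $r^2>d$.

**Definition 2 (Diagrams).** A *partial diagram* is a loopless multigraph with edge colors in $[K]$, in which each node meets at most one edge of each color. A missing color at a node is a *leg*. A *diagram* has no legs, so it consists of $K$ perfect matchings $\pi_1,\dots,\pi_K$.

Replace each node by a polygon with sides colored $1,\dots,K$ in order. Glue sides as the edges prescribe, matching corners of the same type $(k,k+1)$, and cap each remaining hole with a disc. The graph is cellularly embedded in the resulting surface. Its *genus* is the Euler genus, the sum of $2-\chi$ over the components. *Planar* means connected and of genus zero. Diagrams with a root node are counted up to isomorphisms preserving the root and the colors.

We use four facts. The first two are standard for embedded graphs [20], and hold for any number of colors.

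- **(F1)** Deleting an edge lowers the genus by $0$, $1$ or $2$.
- **(F2)** For perfect matchings on $m$ nodes, $\operatorname{dist}(\pi,\pi')=m/2-\#\{\text{cycles of }\pi\cup\pi'\}$ is a metric. By Euler's formula, a diagram with $\nu$ components and genus $g$ satisfies $\sum_k\operatorname{dist}(\pi_k,\pi_{k+1})=m-2\nu+g$.
- **(F3)** In a diagram, the number of edges of each color leaving a node set $S$ has the parity of $|S|$. Hence a connected diagram has no bridge and no cut node.
- **(F4)** The number of rooted planar diagrams with $2n$ nodes is
$$P_n=\frac{K(K-1)^{n-1}\,((K-1)n)!}{n!\,((K-2)n+2)!}.\tag{1}$$
In particular, $P_n\le C\rho^n$ and $P_n^{1/n}\to\rho$.

Formula (1) is the enumeration of planar constellations by Bousquet-Mélou and Schaeffer [18]. Indeed, a planar diagram has even faces and is therefore bipartite. On the class of the root, the permutations $\pi_k\pi_{k+1}$ form a transitive factorization of the identity with $(K-2)n+2$ cycles in total. Their theorem counts $(n-1)!\,P_n$ such factorizations in $S_n$.

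**Definition 3 (Diagram of a list).** Let $\beta$ be a list of $m$ entries, with repetitions allowed. The partial diagram $\Gamma(\beta)$ has a node for each position, and an edge of color $k$ for each slice $(k,i)$ used exactly twice. Let $g(\beta)$ be its genus. The *excess* of $\beta$ is
$$x(\beta)=\frac{Km}{2}-\#\{\text{slices used}\}=\sum_{\text{slices }s\text{ used}}\frac{\deg s-2}{2},$$
where $\deg s$ is the number of uses of $s$. The list is *connected* if it cannot be split into two nonempty parts without a common slice.

The next lemma is a quantitative form of the classical genus expansion.

**Lemma 1.** *Let the matrices $G_k(i)$ be independent and Haar distributed on $O(r)$. Let $\beta$ have length $m$ with $2Km^2\le r$, and let $\kappa(\beta)$ be the joint cumulant of the corresponding values of $T$.*

*(a) $\kappa(\beta)=0$ unless $\beta$ is connected and uses every slice an even number of times. Also, $\mathbb E\,T_eT_{e'}=\mathbf 1\{e=e'\}$.*

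*(b) If $m\ge3$ and $\kappa(\beta)\ne0$, each slice of $\beta$ is used by at least two distinct entries.*

*(c) If $\kappa(\beta)\neq0$, then $|\kappa(\beta)|\le m^{Cx(\beta)}r^{2-m-g(\beta)}$. If $\beta$ is connected and uses each of its slices twice, both the cumulant and the joint moment equal $r^{2-m-g(\beta)}$.*

See Appendix A for the proof.

## III. The Threshold for Noisy Tensor Ring Completion

We make one assumption on the tensor and one on the observations.

**A1.** The matrices $G_k(i)$ are independent and Haar distributed on $O(r)$.

**A2.** The variables $b_e\sim\operatorname{Bernoulli}(p)$ and $\xi_e\sim\mathcal N(0,1)$ are independent of one another and of the cores.

### A. The Problem Formulation

We observe $T_e+\sigma\xi_e$ when $b_e=1$. The expected sample size is $N=pd^K$. Write $Z_e=(T_e+\sigma\xi_e)/\sqrt v$. An estimator has *degree at most $D$* if each of its entries is a polynomial of degree at most $D$ in the data $(b_e,b_eZ_e)_e$. The coefficients may depend on the model parameters and on independent randomness. The risk is
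$$\mathcal R(\hat T)=d^{-K}\,\mathbb E\|\hat T-T\|_F^2,$$
so the zero estimator has risk one. Define
$$\lambda=\frac{N}{v\,r^2d^{K/2}},\qquad N_*=\tau_K\,v\,r^2d^{K/2}.$$

| $K$ | 3 | 4 | 5 | 6 | large |
|---|---|---|---|---|---|
| $\tau_K$ | $1/\sqrt8$ | $2/9$ | $\sqrt{27}/32$ | $16/125$ | $\sim 1/(\sqrt e\,K)$ |

### B. Polynomial-Time Upper Bound

**Theorem 1.** *There is a constant $C_0$ with the following property. Assume A1 and A2, and let*
$$(\log d)^{C_0}\le r\le d^{1/2-\epsilon},\qquad N\ge(1+\epsilon)N_*.$$
*Then Algorithm 1 uses at most $d^{C_0}$ arithmetic operations, has degree at most $C_0\log d$, and satisfies $\mathcal R(\hat T)\le d^{-\epsilon/4}$.*

The proof is in Appendix B.

**Remark 1.** Theorem 1 holds for any independent centered noise of unit variance, because no noise variable occurs more than twice in the moments that determine the risk. It also holds for cores with independent $\mathcal N(0,1/r)$ entries. The proof uses only parts (a) and (c) of Lemma 1, which for those cores follow from Wick's formula.

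### C. Low-Degree Lower Bound

**Theorem 2.** *There are constants $c_0,C_1>0$ with the following property. Assume A1 and A2, and let*
$$C_1\le r\le d^{K/4-\epsilon},\qquad N\le(1-\epsilon)N_*.$$
*Then every estimator of degree at most $r^{c_0}$ satisfies*
$$\mathcal R(\hat T)\ge1-C_1r^2d^{-K/2}\ge 1-C_1d^{-2\epsilon}.$$

The proof is in Appendix D. The rank range is essentially the largest possible, since at $r=d^{K/4}$ the threshold is of the order of the whole tensor.

For $r=\lfloor d^\alpha\rfloor$ with $0<\alpha<1/2$, the theorems give a sharp transition. Above $N_*$, degree $O(\log d)$ gives risk tending to zero. Below $N_*$, even degree $d^{c}$, for some $c>0$, leaves the optimal risk tending to one.

The following heuristic explains the constant. A rooted diagram with $m$ nodes and genus $g$ can be placed around a target entry in about $d^{K(m/2-1)}$ ways. By Lemma 1, the products of its other entries have total squared correlation about
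$$r^2d^{-K/2}\,\lambda^{m-1}r^{-2g}$$
with the target. For large $r$, only planar diagrams matter. The series $\sum_nP_n\lambda^{2n-1}$ has radius of convergence $\tau_K$. The proofs must control the dependence between these products, as well as all other polynomials.

### D. Comparisons with Previous Work

1. *Nuclear norms.* Under A1, $\|T\|_\infty=O(\sqrt{\log d})$ with high probability, so the model fits the bounded-entry setting of [1]. For even $K$, Theorem 2 shows that low-degree estimators cannot improve the sample size of [1] by more than logarithmic factors. For odd $K$, Theorem 1 improves it by a further factor $\sqrt d$.

2. *Statistical limits.* Tensor rings have pseudo-dimension $O(Kdr^2\log K)$ [9]. Least squares therefore needs only $dr^2$ entries, up to logarithms, and $N_*$ is a computational threshold. The minimax bound in [1, Theorem 2] should be read as concerning a larger class, since its packing restricts the rank of only one unfolding.

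3. *Spectral methods.* Sample sizes of order $d^{K/2}$, times rank and logarithmic factors, are known under incoherence conditions [5]–[7]. The dependence on the unfolding rank is linear in [6]. Stephan and Zhu [8] remove the logarithms for slowly growing rank and identify a Kesten–Stigum threshold for unfoldings. Evaluated on a noiseless flat spectrum of rank $r^2$, that threshold is $\lambda=1$. Theorem 1 goes down to $\lambda=\tau_K$ and allows polynomially growing rank.

4. *Tensor PCA.* Dense rank-one tensor PCA has a smooth tradeoff between signal and running time [12], [14]. Li [15] showed that every constant multiple of its critical signal is tractable. A ring of growing rank behaves differently. Our chains of bounded gadgets follow Li's construction, and our use of color coding follows [15]–[17]. The planar family and the overlap analysis for rings are new.

5. *Lower bounds.* We use the framework of Schramm and Wein [10] and a dual certificate in the spirit of Sohn and Wein [11]. Fu and Sohn [13] obtained sharp thresholds for sparse tensor PCA and planted hypergraphs. Here the tensor acts as its own noise, which accounts for the $1$ in $1+\sigma^2$. We capture this effect through a cluster expansion of local regressions.

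## IV. The Planar Diagram Algorithm

### A. Construction of the Diagrams

To *insert* a rooted diagram into an edge $aa'$ of color $k$, delete that edge and the $k$-edge $qq'$ at the root $q$, and add the $k$-edges $aq$ and $q'a'$. To form a *connected sum*, delete one node from each of two diagrams and join the legs by color. Both operations preserve planarity, by (F3) and Euler's formula.

Let $Q$ have node set $\{0,1\}^2$ for even $K$, and $\{0,1\}^3$ for odd $K$. The first $\lfloor K/2\rfloor$ colors flip the first coordinate, the next $\lfloor K/2\rfloor$ flip the second, and any remaining color flips the third. By (F2), $Q$ is planar. Let $q_1,q_2$ be the first two unit vectors.

Begin with the two-node diagram, and call its nodes the root and the tip. Repeat the following step $t=\lceil K/\epsilon\rceil$ times: take the connected sum at the tip with a copy of $Q$ at its origin, *mark* $q_1$, and make $q_2$ the new tip. Finally, insert a two-node diagram into every edge at the root. The result is the *skeleton*.

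**Lemma 2.** *The skeleton is planar. Its root has $K$ distinct neighbors and is joined to each marked node by $K$ edge-disjoint paths.*

*Proof.* Only the last claim needs an argument. In $Q$, the origin is joined to $q_i$ by $\lfloor K/2\rfloor$ direct edges, $\lfloor K/2\rfloor$ paths around the square and, for odd $K$, one path through the opposite square. These are edge-disjoint. After a connected sum, the edges at the old tip thus extend to edge-disjoint paths ending at $q_1$, and likewise at $q_2$. The claim follows by induction. Insertion replaces an edge by a connected piece and preserves the paths. ∎

Put $\lambda_0=(1+\epsilon)\tau_K$. By (F4), we can fix $n$ such that
$$P_n\lambda_0^{2n}\ge2.\tag{2}$$
A *bead* is a rooted planar diagram with $2n$ nodes, with a fixed numbering that starts at its root. Into each skeleton edge not at the root, insert a *chain* of $L=\lceil2K\log_2d\rceil$ independent uniform beads in series. This gives a random planar diagram $\Gamma$ on a fixed set of $m=O(\log d)$ nodes. The conclusions of Lemma 2 hold for $\Gamma$.

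### B. The Estimator

Fix a target $e_0=(i_1,\dots,i_K)$. Give the $k$-edge at the root the index $i_k$. Give the other $k$-edges distinct uniformly random indices from $[d]\setminus\{i_k\}$. Each node now specifies an entry, and these entries are distinct. Let $A$ be the set of the $m-1$ entries other than $e_0$. Define
$$\bar T_{e_0}=\frac1\mu\,\mathbb E_A\prod_{e\in A}b_eZ_e,\qquad \mu=p^{m-1}v^{-(m-1)/2}r^{2-m},\tag{3}$$
where $\mathbb E_A$ averages over the beads and the indices.

To approximate (3), give every slice not used by $e_0$ an independent uniform label in $[m/2-1]$. Call $A$ *colorful* if, in each mode, its $m/2-1$ labeled slices have different labels. This has a probability $q\ge e^{-Km/2}$ that does not depend on $A$. Set
$$\tilde T_{e_0}=\frac1{\mu q}\,\mathbb E_A\Big[\mathbf 1\{A\text{ colorful}\}\prod_{e\in A}b_eZ_e\Big].\tag{4}$$

> **Algorithm 1.** For each entry $e_0$:
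> 1. Draw $\lceil d/q^2\rceil$ independent labelings.
> 2. Evaluate (4) for each labeling.
> 3. Return the average as $\hat T_{e_0}$.

### C. Computational Complexity Analysis

A colorful assignment automatically has distinct indices. Hence (4) is a known multiple of a sum over all beads and all colorful assignments.

Enumerate the indices on the boundedly many edges at skeleton nodes. Then process the chains one bead at a time by dynamic programming. The state consists of the current linking index and the labels already used in each mode, so there are at most $d\,2^{Km/2}$ states. A transition enumerates a bead and at most $Kn$ indices. Since $m=O(\log d)$ and $q^{-1}\le d^C$, the total cost is $d^{O(1)}$. The degree is $m-1$.

## V. Conclusions

For subcritical rings with random orthogonal cores and growing rank, low-degree completion has a sharp threshold, and a polynomial-time algorithm attains it. Its location is governed by the number of planar constellations.

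The lower bound concerns polynomials and does not rule out every efficient algorithm. The exponent of the running time depends on $K$ and $\epsilon$, and we make no claim of practical speed. In the supercritical range, Theorem 2 still applies, but we have not shown that its constant is attained.

## Appendix A: Proof of Lemma 1

Changing the sign of one matrix preserves the law, and mixed cumulants of independent families vanish. This proves the vanishing in (a). The variance is the case $m=2$ of (c).

For (c), the orthogonal Weingarten formula [21] gives
$$\mathbb E\prod_{a=1}^mT_{e_a}=\sum_{\pi,\pi'}\ \prod_s\operatorname{Wg}(\pi_s,\pi'_s)\prod_k r^{m/2-\operatorname{dist}(\pi'_k,\pi_{k+1})}.$$
Here $\pi_k$ pairs the row indices in mode $k$, and $\pi'_k$ pairs the column indices. Both pair only positions with the same slice, and a subscript $s$ denotes restriction to a slice.

Consider a slice used $2j$ times. Order the pairs of $\pi_s$ by their larger elements, and let $\{a',a\}$, with $a'<a$, be the last pair. The orthogonality relation [22, Lemma 4.3] states that
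$$r\operatorname{Wg}(\pi_s,\pi'_s)=\mathbf 1\{\{a',a\}\in\pi'_s\}\operatorname{Wg}(\pi_s^\downarrow,\pi_s'^{\downarrow})-\sum_{b}\operatorname{Wg}(\pi_s,(a\,b)\pi'_s),$$
where $b$ ranges over the positions in earlier pairs and $\downarrow$ removes $\{a',a\}$. Iteration, as in [22], yields the absolutely convergent series
$$\operatorname{Wg}(\pi_s,\pi'_s)=r^{-j}\sum_w(-1/r)^{|w|}.$$
The sum is over words $w$ that take $\pi'_s$ to $\pi_s$. Such a word consists of a sequence of the above transpositions for each pair, with the pairs taken from last to first.

The moment is therefore a sum over *configurations*, each consisting of the matchings $\pi_k$ and one such sequence for every pair. These data determine $\pi'$. A configuration with $\ell$ transpositions has weight $(-1)^\ell r^{-E}$, where
$$E=\ell+\sum_k\operatorname{dist}(\pi'_k,\pi_{k+1}).$$
Join two positions if they are paired by some $\pi_k$ or exchanged by a transposition. Configurations split freely into connected components, and their weights multiply. By the moment–cumulant formula, $\kappa(\beta)$ is the sum over connected configurations.

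Write $x=x(\beta)$ and $g=g(\beta)$. We bound $E$ in two ways for a connected configuration.

First, list cyclically the matchings $\pi_1,\dots,\pi_1',\pi_2,\dots,\pi_K'$, including all intermediate steps of the words. They form a connected diagram with $K+\ell$ colors that contains $\Gamma(\beta)$. Each transposition moves a matching by distance at most one. By (F1) and (F2), $E\ge m-2+g$.

Second, $\sum_k\operatorname{dist}(\pi_k,\pi_k')\le x$, and the diagram $(\pi_k)_k$ has at most $x+1$ components. The triangle inequality and (F2) give $E\ge m-2+g+\ell-3x$.

There are at most $m^x$ choices of $\pi$, and at most $(Km^2)^\ell$ choices of words. Thus
$$|\kappa(\beta)|\le m^xr^{2-m-g}\sum_{\ell\ge0}(Km^2)^\ell r^{-(\ell-3x)_+}\le3m^x(Km^2)^{3x}r^{2-m-g}.$$
This proves (c) for $x\ge1$. If $x=0$, there is only one configuration. It has no transpositions and has weight $r^{2-m-g}$.

For (b), suppose that some slice is used only by the entry $e$. By Haar invariance, $T_e$ is independent of the other distinct entries of the list and has the law of $\operatorname{Tr}G$ for Haar $G$. The cumulant therefore vanishes unless the list consists of copies of $e$. In that case it also vanishes, because $\operatorname{Tr}G$ has Gaussian moments up to order $m$. Indeed, $\operatorname{Wg}$ is the inverse of the matrix $(r^{j-\operatorname{dist}(\pi,\pi')})$, so $\mathbb E(\operatorname{Tr}G)^{2j}=(2j-1)!!$ for $2j\le r$. ∎

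The variables $Z_e$ consequently have identity covariance, and their cumulants of order $m\ge3$ are $v^{-m/2}\kappa(\beta)$.

## Appendix B: Proof of Theorem 1

Let $(\Gamma,A)$ and $(\Gamma',A')$ be independent copies of the construction in Section IV. We identify nodes with their entries. Lemma 1(c) gives $\mathbb E[\bar T_{e_0}T_{e_0}]=1$. Therefore
$$\mathbb E(\bar T_{e_0}-T_{e_0})^2=\mathbb E_{A,A'}R-1,\qquad R=\mu^{-2}p^{|A\cup A'|}\,\mathbb E\Big[\prod_{e\in A}Z_e\prod_{e\in A'}Z_e\Big].$$

Put $H=A\cap A'$ and $h=|H|$. Call the slices of $e_0$ *root slices*, and let $k_0$ be the number of them used by $H$. Among the other slices used by both $A$ and $A'$, let $s_j$ be the number used by exactly $j$ entries of $H$. Put $s=s_0+s_1+s_2$. Since $Kh=2s_2+s_1+k_0$,
$$y:=s-\frac{Kh}2=s_0+\frac{s_1-k_0}{2}.$$
In particular, $y\ge-K/2$ and $s_0+s_1\le2y+K$. The next two lemmas are proved in Appendix C.

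**Lemma 3.** *If $h=s=0$, then $R=1$. In general,*
$$|R|\le m^{C(s_0+s_1+1)}\lambda^{-h}d^{Kh/2}r^{2y}\cdot r^K.$$
*The factor $r^K$ can be omitted if some marked node of $\Gamma'$ is outside $H$.*

**Lemma 4.** *For fixed $A$, the probability that $A'$ produces given values of $(h,s_0,s_1,k_0)$ is at most $m^{C(s_0+s_1+1)}P_n^{-h/(2n)}d^{-s}$.*

By (2), the pairs with given parameters contribute to $\mathbb E|R|$ at most
$$m^{C(s_0+s_1+1)}\,2^{-h/(2n)}\,(r^2/d)^y\cdot r^K,\tag{5}$$
with the same proviso on $r^K$. There are at most $m^C$ parameter values, and $r^2/d\le d^{-2\epsilon}$.

*Case 1: $h\ge2nL$.* Here $2^{-h/(2n)}\le d^{-2K}$. Expression (5) is at most
$$m^C(m^Cr^2/d)^{y+K/2}d^{-3K/2}.$$
These cases contribute at most $1/d$ in total.

*Case 2: $h<2nL$.* No chain of $\Gamma'$ lies entirely in $H$. Let $X$ be the set of skeleton nodes of $\Gamma'$ in $H$. A chain with one end in $X$, taken together with its end links, contains an edge of $\partial H$. A chain with both ends in $X$ contains two, by (F3). The root has distinct neighbors, so
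$$s_1\ge(K-1)|X|,\qquad k_0\le|X|.$$
It follows that $y\ge s_0+s_1/4$ and $y\ge|X|/2$.

If $s_0=s_1=0$, then $k_0=0$ and $\partial H$ is empty. Hence $h=s=0$, and these pairs contribute at most one.

Otherwise $y\ge1/2$. If some marked node is outside $H$, the contribution is at most $m^{Cy}d^{-2\epsilon y}$. If all marked nodes are in $H$, then $y\ge t/2$, so $r^K\le d^{K/2}\le d^{\epsilon y}$. The contribution is then at most $m^{Cy}d^{-\epsilon y}$.

Summing gives $\mathbb E|R|\le1+d^{-\epsilon/3}$. Conditionally on the tensor and the data, (4) is unbiased for (3). Also $\mathbb E\tilde T_{e_0}^2\le q^{-2}\,\mathbb E|R|\le2q^{-2}$. Thus
$$\mathbb E(\hat T_{e_0}-T_{e_0})^2\le d^{-\epsilon/3}+2/d\le d^{-\epsilon/4}.$$
The running time and degree were established in Section IV-C. ∎

## Appendix C: Proofs of Lemmas 3 and 4

For $S\subseteq A$, the set $\partial S$ consists of the edges of $\Gamma$ leaving $S$. It has size at least two if $S$ is nonempty, and at least $K$ if $S$ contains a marked node. The same holds in $A'$.

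### A. Proof of Lemma 3

If $h=s=0$, the combined list has as its diagram the connected sum of $\Gamma$ and $\Gamma'$ at their roots. This is planar with $2m-2$ nodes, and Lemma 1(c) gives $R=1$.

In general, expand the moment over partitions of the combined list into parts with nonzero cumulant. A part of size two consists of the two copies of an entry of $H$. Let $H'\subseteq H$ be the set of entries whose copies do not form such a part, and put $h'=|H'|$. The other $\nu$ parts have size at least four and total size $2(m-1-h+h')$. Their total excess is at most $s_0+Kh'$. Using Lemma 1(c) and $v\ge1$, the contribution of the partition to $|R|$ is at most
$$m^{C(s_0+h')}\lambda^{-h}d^{Kh/2}\,r^{2(\nu-1-h')}.\tag{6}$$

A *port* is an entry of $A\triangle A'$ together with one of its slices that is used by both $A$ and $A'$. The number of ports is
$$4s_0+2s_1+2(K-k_0)=4y+2K.$$
Consider a part that meets $A\triangle A'$. Let $S$ and $S'$ be its entries in $A\setminus H$ and $A'\setminus H$. Let $O$ be the set of entries of $H$ that it contains exactly once. The part uses each slice an even number of times, so
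$$\partial S=\partial(S'\cup O),\qquad \partial S'=\partial(S\cup O).$$
Both sets consist of slices common to $A$ and $A'$, and both have size at least two. The part thus has at least four ports. If $S'$ contains a marked node, both sets have size at least $K$, and the part has at least $2K$ ports.

At most $y+K/2$ parts therefore meet $A\triangle A'$. At most $y+1$ do so if a marked node of $\Gamma'$ is outside $H$. At most $h'/2$ parts consist only of copies from $H'$. Consequently,
$$2(\nu-1-h')\le2y+K-h',$$
and $K$ can be omitted in the second situation.

It remains to count partitions. Two entries joined by a slice used in only one of $A,A'$ lie in the same part. Each class generated by this relation has a port. Given $H'$, the partition is thus determined by the parts containing the ports and the $2h'$ copies. There are at most $m^{h'}(2m)^{4y+2K+2h'}$ possibilities. Since $r\ge m^C$ for large $C_0$, the sum of (6) over $h'$ is dominated by a convergent geometric series. ∎

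### B. Proof of Lemma 4

Call a bead of $\Gamma'$ *full* if all its nodes are in $H$. A bead that meets $H$ without being full contains an edge of $\partial H$. So at most $C(s_1+1)$ nodes of $H$ are outside full beads. The full beads form at most $C(s_1+1)$ maximal runs, because each run ends at a chain end, an edge of $\partial H$, or a partly covered bead.

Record the following data:

- the set $H\subseteq A$, which is determined by its $s_1+k_0$ boundary slices;
- the $s_0$ common non-root slices not used by $H$, and a node of $\Gamma'$ at each;
- the positions of the runs, and the entry at the first node of each run;
- the nodes of $\Gamma'$ in $H$ outside full beads, and their entries.

There are at most $m^{C(s_0+s_1+1)}$ records. We claim that a record determines every full bead and its entries.

Suppose that the root of a full bead, in a chain of color $k$, is the entry $e\in A$. Let $f$ be the $k$-edge at $e$ in $\Gamma$. The entries of the bead form a set $S\ni e$ of size $2n$ whose boundary is $f$ and one other edge. So $S$ is one side of a bridge of $\Gamma-f$. Since $\Gamma$ has no bridge, every bridge of $\Gamma-f$ separates the ends of $f$. The sides containing $e$ are therefore nested, and $S$ is determined by its size.

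The set $S$ determines the rooted bead. It also determines the numbering, since a connected rooted diagram has no nontrivial automorphism. The second boundary edge gives the root entry of the next bead of the run. The claim follows by induction.

There are at least $h/(2n)-C(s_1+1)$ full beads, and each takes its prescribed value independently with probability $1/P_n$. Given $\Gamma'$, the record prescribes the indices of $s$ non-root edges. This has probability at most $(d-m)^{-s}\le2d^{-s}$. A union bound over records completes the proof. ∎

## Appendix D: Proof of Theorem 2

Fix $e_0$ and put $D=\lfloor r^{c_0}\rfloor$. The constants $C$ below do not depend on $c_0$. We choose $c_0$ small and then $C_1$ large, so that in particular $D\ge2$.

For a set $B$ of at most $D$ entries other than $e_0$, let $V_B$ be the space of polynomials in $(z_e)_{e\in B}$ of degree at most $D$ in each variable. Define the local regression $q_B\in V_B$ by
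$$\mathbb E[q_B(Z)f(Z)]=\mathbb E[Z_{e_0}f(Z)]\qquad(f\in V_B).$$
Its Möbius transform is
$$u_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}q_B.$$

Call a set of entries *admissible* if it contains $e_0$, is connected, and uses each of its slices at least twice. Put $\eta=\epsilon/(2K)$ and $\theta=2(1+\eta)/K$.

**Lemma 5.** *The polynomials $q_B$ are uniquely defined. We have $u_A=0$ unless $A\cup\{e_0\}$ is admissible. If that set has size $m$, excess $x$ and genus $g$, then*
$$\mathbb E\,u_A(Z)^2\le Cv^{-m}r^{4-2m}\,(D^Cr^{2\theta})^x\,r^{-\eta g/(2K)}.$$

**Lemma 6.** *For each fixed $\rho_1>\rho$, the number of admissible sets of size $m$, excess $x$ and genus $g$ is at most*
$$C\rho_1^{m/2}(2m)^{C(x+g)}d^{Km/2-K-x},$$
*where $C$ may depend on $\rho_1$.*

These lemmas are proved in Appendices E and F. Consider the certificate
$$U=\sum_{|A|\le D}u_A(Z)\prod_{e\in A}\frac{b_e-p}{1-p}.$$
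For $f\in V_B$, averaging over the sampling variables gives
$$\mathbb E\Big[Uf(Z)\prod_{e\in B}b_e\Big]=p^{|B|}\sum_{A\subseteq B}\mathbb E[u_Af]=\mathbb E\Big[Z_{e_0}f(Z)\prod_{e\in B}b_e\Big].$$
Thus $\mathbb E[T_{e_0}F]=\sqrt v\,\mathbb E[UF]$ for every polynomial $F$ of degree at most $D$ that does not involve the data at $e_0$.

Split a general $F$ as $(1-b_{e_0})F+b_{e_0}F$. The first term is $1-b_{e_0}$ times a polynomial of the preceding kind. For the second, use $\mathbb E[b_{e_0}T_{e_0}^2]=p$. Cauchy–Schwarz gives $(\mathbb E\,T_{e_0}F)^2\le(v\,\mathbb EU^2+p)\,\mathbb EF^2$, and hence
$$\mathbb E(F-T_{e_0})^2\ge1-v\,\mathbb EU^2-p.\tag{7}$$

The terms of $U$ are orthogonal, so
$$\mathbb EU^2=\sum_A\Big(\frac p{1-p}\Big)^{|A|}\mathbb E\,u_A^2.$$
Put $\lambda_1=(1-\epsilon/2)\tau_K$. For large $d$, we have $p/(1-p)\le\lambda_1vr^2d^{-K/2}$. Choose $\rho_1>\rho$ with $\lambda_1\sqrt{\rho_1}<1$. Since only $m\le D+1$ occurs, Lemmas 5 and 6 give
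$$v\,\mathbb EU^2\le C\,\frac{r^2}{d^{K/2}}\sum_{m\ge1}(\lambda_1\sqrt{\rho_1})^m\sum_{x\in\frac12\mathbb Z_{\ge0}}\Big(\frac{D^Cr^{2\theta}}d\Big)^x\sum_{g\ge0}\Big(\frac{D^C}{r^{\eta/(2K)}}\Big)^g.$$
The rank assumption implies $r^{2\theta}\le d^{1-3\epsilon/K}$. For small $c_0$, all three series are bounded. Substituting in (7) and averaging over $e_0$ proves the theorem. ∎

## Appendix E: Proof of Lemma 5

*Step 1: The local Gram operator.* Give $V_B$ the standard Gaussian inner product. Let $J_j$ be multiplication by the monic Hermite polynomial $\mathrm{He}_j$, followed by projection onto degrees at most $D$. On this space differentiation has norm $\sqrt D$, and
$$\langle f,J_jf'\rangle=\sum_i\binom ji\big\langle\partial_z^if,\partial_z^{j-i}f'\big\rangle.$$
Thus $\|J_j\|\le(2\sqrt D)^j$. Moreover, $J_0=I$, $\|J_11\|=1$, and $J_j=0$ for $j>2D$. For a multi-index $\gamma$, write $J_\gamma=\bigotimes_eJ_{\gamma_e}$.

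Since $Z$ has identity covariance, we have the formal identity
$$\sum_\gamma\mathbb E\,\mathrm{He}_\gamma(Z)\frac{t^\gamma}{\gamma!}=\exp\Big(\sum_{|\beta|\ge4}w_\beta t^\beta\Big),\qquad w_\beta=\frac{v^{-|\beta|/2}\kappa(\beta)}{\beta!},\tag{8}$$
where $\beta$ ranges over multisets of entries. Call $\beta$ a *block* if $4\le|\beta|\le2D^2+1$ and $w_\beta\ne0$. Larger multisets give zero operators below. For small $c_0$, Lemma 1 applies to every block.

For a multiset $\mathcal C$ of blocks with multiplicities $n_\beta$, put
$$W_{\mathcal C}=\Big(\prod_\beta\frac{w_\beta^{n_\beta}}{n_\beta!}\Big)J_\gamma,$$
where $\gamma$ records the total multiplicities of the entries other than $e_0$. Expanding $ff'$ in Hermite polynomials and using (8) gives
$$\mathbb E[f(Z)f'(Z)]=\langle f,M_Bf'\rangle,\qquad M_B=\sum_{\mathcal C\text{ supported in }B}W_{\mathcal C}.$$
A block of size $j$ has excess at most $Kj/2$, and $r^{2-j}\le r^{-j/2}$. Hence
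$$\sum_{\beta\text{ in }B}|w_\beta|(2\sqrt D)^{|\beta|}\le\sum_{j\ge4}(D^Cr^{-1/2})^j\le\frac14.$$
It follows that $\sum_{\mathcal C\ne\emptyset}\|W_{\mathcal C}\|\le e^{1/4}-1<1/2$. So $M_B$ is invertible, $q_B$ is unique, and $\mathbb E f(Z)^2\le2\|f\|^2$ on $V_B$.

*Step 2: Cancellation of disconnected terms.* A *cluster* is a nonempty multiset of blocks that cannot be split into two nonempty parts without a common entry. Operators of entry-disjoint clusters commute, and $M_B$ is the sum of the products over sets of pairwise disjoint clusters in $B$. Extracting the terms of (8) that are linear in $t_{e_0}$ gives
$$q_B=\sum_{\mathcal C_0}M_B^{-1}M_{B\setminus\operatorname{supp}\mathcal C_0}W_{\mathcal C_0}1.$$
Here $\mathcal C_0$ ranges over clusters in $B\cup\{e_0\}$ that contain $e_0$ exactly once.

We use the inversion argument of Cartier–Foata and Viennot [23], [24]. Identify words of clusters in $B$ that differ by exchanges of adjacent disjoint clusters. Let
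$$\mathcal H=\sum(-1)^jW_{\mathcal C_j}\cdots W_{\mathcal C_1},$$
summed over the equivalence classes. By Step 1, this series converges absolutely.

Let $P$ be a set of entries. In $\mathcal HM_{B\setminus P}$, a class occurs once for each subset of those letters that avoid $P$ and can be moved to its right end. The signs cancel unless there is no such letter. Taking $P=\emptyset$ gives $\mathcal H=M_B^{-1}$. Taking $P=\operatorname{supp}\mathcal C_0$ then gives
$$q_B=\sum(-1)^jW_{\mathcal C_j}\cdots W_{\mathcal C_1}W_{\mathcal C_0}1,\tag{9}$$
where each $\mathcal C_i$ with $i\ge1$ shares an entry with an earlier cluster.

The value of a term in (9) does not depend on $B$. Thus $u_A$ is the sum of the terms whose support is exactly $\bar A=A\cup\{e_0\}$. By Lemma 1(a) and (b), such a support is admissible.

*Step 3: The size of a term.* Suppose that a term has $\nu$ blocks, and that the entry $e$ has total multiplicity $n_e$. Put $\omega=\sum_{e\in\bar A}(n_e-1)$. Order the blocks $\beta_1,\dots,\beta_\nu$ so that each one after the first shares an entry with an earlier one. Then $\nu-1\le\omega$. We claim that
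$$2(\nu-1)-\omega\le\theta x-\eta\omega.\tag{10}$$

Add the blocks one at a time. Let $\omega'$ and $x'$ be the increments of $\omega$ and of the excess of the support. Both are nonnegative, by Lemma 1(b). For each block after the first, it suffices to check that $2-(1-\eta)\omega'\le\theta x'$.

- If $\omega'\ge3$, the left side is nonpositive.
- If $\omega'=2$, the block has both old and new entries. By connectivity a new entry uses an old slice, so $x'\ge1/2$. This suffices because $2\eta\le\theta/2$.
- If $\omega'=1$, the block has exactly one old entry. Each of its $K$ slices is also used by a new entry, so $x'\ge K/2$. This suffices because $1+\eta=\theta K/2$.

This proves (10).

Let $\Gamma^*$ be obtained from $\Gamma(\bar A)$ by deleting the at most $\omega$ entries with $n_e\ge2$. Adjacent nodes of $\Gamma^*$ belong to the same block, by Lemma 1(a). So $\Gamma^*$ is a disjoint union of subgraphs of the $\Gamma(\beta_i)$, and (F1) gives
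$$\sum_ig(\beta_i)\ge(g-2K\omega)_+\ge\frac{\eta g}{4K}-\frac{\eta\omega}2.$$
Counting slices gives $\sum_ix(\beta_i)\le x+K\omega/2$.

The product of the operators $J$, applied to $1$, factors over entries. An entry with $n_e=1$ contributes norm one. Any other entry contributes at most $(2\sqrt D)^{n_e}\le(4D)^{n_e-1}$. The blocks have total size $m+\omega$. By Lemma 1(c) and (10), the norm of the term is therefore at most
$$v^{-m/2}D^{C(x+\omega)}\,r^{2-m+\theta x-\eta\omega/2-\eta g/(4K)}.\tag{11}$$

*Step 4: The number of terms.* Fix $\bar A$ and $\omega$. A term is determined by a list of blocks together with its division into consecutive clusters. There are at most $4^\omega$ choices of $\nu$ and of the division. Repeated entries have at most $2\omega$ occurrences. Listing these block by block, with separators, gives at most $(D+3)^{3\omega}$ choices.

It remains to assign each component of $\Gamma^*$ to a block. The partial diagram $\Gamma(\bar A)$ has at most $6x$ legs, because $j\le3(j-2)$ for $j\ge3$. It thus has at most $6x+1$ components. So $\Gamma^*$ has $k\le\min\{D+1,\,6x+1+K\omega\}$ components, and the number of assignments is
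$$\nu^k\le k!\,e^\nu\le e^{\omega+1}(D+1)^{6x+K\omega}.$$

There are consequently at most $CD^{C(x+\omega)}$ terms. For small $c_0$, we can sum (11) over $\omega$ as a geometric series. Squaring and using $\mathbb E\,u_A^2\le2\|u_A\|^2$ proves the lemma. ∎

## Appendix F: Proof of Lemma 6

Asymptotics for constellations of fixed genus on orientable surfaces are known [19]. We need a cruder estimate that is uniform in the genus and allows legs and non-orientable surfaces. We first show that the number of rooted connected partial diagrams $\Gamma$ with $m$ nodes, $\ell$ legs and genus $g$ is at most
$$C\rho_1^{m/2}(2m)^{C(g+\ell)}.\tag{12}$$

*Step 1: Cutting to a planar graph.* Fix $\zeta\in(0,1)$. We use the standard ball-growing argument [25]. Grow a ball until the next layer has at most $\zeta$ times as many nodes as the ball. Remove the ball and repeat in the remaining graph. This cuts at most $K\zeta m$ edges and leaves pieces of radius $O_\zeta(\log 2m)$. Their genera $g_i$ sum to at most $g$.

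Take a breadth-first tree in each piece with $g_i>0$. By the tree–cotree decomposition [26], there are $g_i$ further edges such that cutting the surface along these edges and their tree paths to the center leaves a disc. Delete all edges that meet these paths. Every remaining component has genus zero. Now restore edges between different components until the graph is connected, which keeps the genus zero.

We obtain an edge set $F$ such that $\Gamma-F$ is planar. Its number of legs satisfies
$$j=\ell+2|F|\le J:=\ell+2K\zeta m+C_\zeta\, g\log(2m).$$

*Step 2: Filling the holes.* The polygons of $\Gamma-F$ form a sphere with holes. Around a hole, the corner types trace a closed walk on the $K$-cycle, with one step for each free side. If two consecutive sides have the same color, glue them together. If there are no such sides, the walk never reverses, and we glue a new polygon along $K$ consecutive sides. Both operations preserve planarity and reduce the number of legs.

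The process ends in a planar diagram with at most $m+j/K\le2m$ nodes. Marking its $j$ former legs determines $\Gamma-F$. By (F4), there are at most
$$C\rho^{(m+j)/2}\binom{2Km}{j}$$
possibilities for $\Gamma-F$.

*Step 3: Restoring the edges.* Starting from $\Gamma$, repeatedly delete an edge of $F$ that borders two different faces, for as long as one exists. The embedding stays cellular in the same surface. Let $F_0$ be the set of remaining edges of $F$, and let $\Gamma_1$ be the remaining graph.

Deleting $F_0$ merges no two faces of $\Gamma_1$. Hence $\Gamma-F$, in its own planar embedding, has at least as many faces as $\Gamma_1$. Comparing the two Euler formulas gives $|F_0|\le g$.

There are at most $(1+Km)^{2g}$ choices of $F_0$. The other edges of $F$ are noncrossing chords in the faces of $\Gamma_1$. They are determined by marking each leg as opening, closing or unused, which gives at most $3^j$ choices.

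Finally,
$$\sum_{j\le J}\binom{2Km}j(3\sqrt\rho)^j\le(1+\zeta)^{2Km}(3\sqrt\rho/\zeta)^J.$$
Since $(1+\zeta)(3\sqrt\rho/\zeta)^\zeta\to1$ as $\zeta\to0$, a sufficiently small $\zeta$ gives (12).

*Step 4: Admissible sets.* The partial diagram of an admissible set has at most $6x$ legs and at most $6x+1$ components. The sizes, genera and leg counts of the components can be chosen in at most $(2m)^{Cx}$ ways. Apply (12) to each component, rooting one at $e_0$ and the others arbitrarily. The legs can be grouped into slices in at most $(Km)^{6x}$ ways. There are $Km/2-x-K$ slices not used by $e_0$, and each has at most $d$ possible indices. Multiplying these bounds proves the lemma. ∎

## References

[1] Y. Qiu, G. Zhou, Q. Zhao, and S. Xie, "Noisy tensor completion via low-rank tensor ring," arXiv:2203.08857, 2022.

[2] Q. Zhao, G. Zhou, S. Xie, L. Zhang, and A. Cichocki, "Tensor ring decomposition," arXiv:1606.05535, 2016.

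[3] J. Yu, C. Li, Q. Zhao, and G. Zhou, "Tensor-ring nuclear norm minimization and application for visual data completion," in *Proc. ICASSP*, 2019.

[4] H. Huang, Y. Liu, J. Liu, and C. Zhu, "Provable tensor ring completion," *Signal Process.*, vol. 171, 2020.

[5] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," in *Proc. COLT*, 2016.

[6] A. Montanari and N. Sun, "Spectral algorithms for tensor completion," *Comm. Pure Appl. Math.*, vol. 71, 2018.

[7] D. Xia, M. Yuan, and C.-H. Zhang, "Statistically optimal and computationally efficient low rank tensor completion from noisy entries," *Ann. Statist.*, vol. 49, 2021.

[8] L. Stephan and Y. Zhu, "A non-backtracking method for long matrix and tensor completion," in *Proc. COLT*, 2024.

[9] B. Khavari and G. Rabusseau, "Lower and upper bounds on the pseudo-dimension of tensor network models," in *Proc. NeurIPS*, 2021.

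[10] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, vol. 50, 2022.

[11] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," in *Proc. STOC*, 2025.

[12] D. Kunisky, C. Moore, and A. S. Wein, "Tensor cumulants for statistical inference on invariant distributions," in *Proc. FOCS*, 2024.

[13] D. Fu and Y. Sohn, "Low-degree estimation thresholds in planted hypergraphs and tensor PCA," arXiv:2605.30113, 2026.

[14] A. S. Wein, A. El Alaoui, and C. Moore, "The Kikuchi hierarchy and tensor PCA," in *Proc. FOCS*, 2019.

[15] Z. Li, "A smooth computational transition in tensor PCA," arXiv:2509.09904, 2025.

[16] S. B. Hopkins and D. Steurer, "Efficient Bayesian estimation from few samples: Community detection and related problems," in *Proc. FOCS*, 2017.

[17] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.

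[18] M. Bousquet-Mélou and G. Schaeffer, "Enumeration of planar constellations," *Adv. Appl. Math.*, vol. 24, 2000.

[19] G. Chapuy, "Asymptotic enumeration of constellations and related families of maps on orientable surfaces," *Combin. Probab. Comput.*, vol. 18, 2009.

[20] B. Mohar and C. Thomassen, *Graphs on Surfaces*. Johns Hopkins Univ. Press, 2001.

[21] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Comm. Math. Phys.*, vol. 264, 2006.

[22] B. Collins and S. Matsumoto, "Weingarten calculus via orthogonality relations: New applications," arXiv:1701.04493, 2017.

[23] P. Cartier and D. Foata, *Problèmes combinatoires de commutation et réarrangements*, Lecture Notes in Math. 85. Springer, 1969.

[24] G. X. Viennot, "Heaps of pieces, I: Basic definitions and combinatorial lemmas," in *Combinatoire énumérative*, Lecture Notes in Math. 1234. Springer, 1986.

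[25] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

[26] D. Eppstein, "Dynamic generators of topologically embedded graphs," in *Proc. SODA*, 2003.
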